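# The Price of Fixed Thresholds for Mean and Median Sweeps in Binary Quantification Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sweep quantifier estimates the prevalence in a test set by aggregating Adjusted Count estimates over many thresholds. Continuous Sweep uses a mean, with weights fixed before the test set is seen. We determine how far sweeps with fixed weights can be improved when the prevalence may lie anywhere in $[a,1-a]$. We assume known, continuous error rates and a concave ROC curve, let the test set grow, and compare with the best weighted mean for the true prevalence. In the worst case over classifiers, the best fixed mean inflates the squared width of an error interval by exactly $1/(4a(1-a))$. At any fixed confidence level, the best fixed weighted median inflates it by at most $2^{(1+o(1))L/\ln L}=a^{-o(1)}$ as $a\to0$, where $L=\ln((1-a)/a)$. A lower bound for all weighted medians shows that the order $L/\ln L$ is optimal at confidence 95% and above, and that the base 2 is optimal as the confidence tends to 100%. For classifiers with Youden index at least $1/4$, the median also gains a power of $a$ in mean squared error.

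## 1 Introduction

Quantification learning asks which fraction of an unlabelled test set belongs to the positive class [1]. One trained quantifier typically serves many test sets with different prevalences. A classifier for product reviews, for example, is applied both to products that almost everyone likes and to products that almost nobody likes.

The Adjusted Count quantifier counts the classifier scores above a threshold and corrects the count using the true and false positive rates. Forman's Median Sweep takes the median of these estimates over many thresholds [2], and it performs well in benchmarks [3]. Kloos, Karch, Meertens, Scholtus and de Rooij [4] replaced the median by a mean. For the resulting Continuous Sweep they proved unbiasedness and a variance formula when the rates are known. They select the thresholds by minimizing this variance at the plug-in prevalence $0.5$, having found that the prevalence hardly affects it.

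The smallest attainable variance, however, can depend strongly on the prevalence. The Cramér–Rao bound for a mixing proportion is classical [5]. Tasche [6] expressed it through the Brier score and showed numerically that the efficiency of a fixed mean estimator changes with the prevalence. Patrone and Kearsley [7] minimized the variance of a single count. Vaz, Izbicki and Stern [8] obtained minimax rates and tuned a mean with a pilot estimate. The likelihood method SLD [9] attains the bound asymptotically by reweighting the scores for each test set. These results leave open how well a single set of thresholds and weights can serve all prevalences, and whether the mean is the right aggregate for that purpose.

We answer both questions for known, continuous rates, concave ROC curves and large test sets. The *price* of a family of sweeps is the factor lost by its best member, in the worst case over classifiers and over prevalences in $[a,1-a]$. With $L=\ln((1-a)/a)$ and $a\to0$, we prove the following.

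| Fixed sweep | Price in squared width of a 95% interval | Price in mean squared error (Youden index $\ge1/4$) |
|---|---|---|
| Weighted mean | exactly $1/(4a(1-a))$ | exactly $1/(4a(1-a))$ |
| Weighted median, upper bound | $2^{(1+o(1))L/\ln L}$ | $O(L^2a^{-5/6})$ |
| Weighted median, lower bound | $1.618^{(1-o(1))L/\ln L}$ | $\Omega(a^{-1/2})$ |

The base $1.618$ increases to $2$ as the confidence level tends to one, while the upper bound holds at every level. Thus no cutoff or fixed reweighting can bring the price of Continuous Sweep below order $1/a$. A median brings the price in interval width below every power of $1/a$, but cannot make it bounded.

The result for the mean is a form of the Kantorovich inequality, and our main contribution concerns the median. Medians are known to adapt to unknown variances of independent observations [10, 11], and we use the same device of counting signs. Adjusted Count estimates, however, are strongly dependent, and their dependence changes with the prevalence. This is what produces the exponent $L/\ln L$.

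Section 2 reviews the quantifiers and defines the price. Section 3 contains the results and proofs. Section 4 discusses their limitations.

## 2 Previous Work in Sweep Quantifiers

We write $\bar z=1-z$. Let $F^+(\theta)$ and $F^-(\theta)$ be the probabilities that a positive and a negative observation score at least $\theta$. Put $\Delta=F^+-F^-$, and let $J=\max_\theta\Delta(\theta)$ be the Youden index.

We call a classifier *regular* if $F^\pm$ are continuous, $0<J<1$, and the likelihood ratio is nondecreasing in the score, which means that the ROC curve is concave. Then $F^-/F^+$ and $\bar F^-/\bar F^+$ are nonincreasing, and $\Delta>0$ on $\Theta=\{\theta:0<F^++F^-<2\}$. All classifiers below are regular and all thresholds lie in $\Theta$.

As in [4], the test set consists of $\alpha n$ positive and $\bar\alpha n$ negative independent scores $X_i$. The Adjusted Count is
$$\hat\alpha_{\rm AC}(\theta)=\frac{n^{-1}\sum_i\mathbb I\{X_i\ge\theta\}-F^-(\theta)}{\Delta(\theta)}.$$
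By the central limit theorem, the errors $\sqrt n(\hat\alpha_{\rm AC}(\theta)-\alpha)$ at finitely many thresholds converge jointly to
$$Z_\theta=\sqrt\alpha\,Z^+_\theta+\sqrt{\bar\alpha}\,Z^-_\theta,\qquad Z^+=\frac{F^+}{\Delta}W^+(o^+),\qquad Z^-=\frac{\bar F^-}{\Delta}W^-(o^-).\tag{1}$$
Here $o^+=\bar F^+/F^+$ and $o^-=F^-/\bar F^-$, and $W^\pm$ are independent standard Brownian motions. The variance of $Z_\theta$ is
$$v_\alpha=\alpha v^++\bar\alpha v^-,\qquad v^\pm=F^\pm\bar F^\pm/\Delta^2\ge o^\pm.$$
The correlations $r_\alpha(\theta,\theta')$ of $Z$ are nonnegative.

**Means.** A *mean sweep* is $\int\hat\alpha_{\rm AC}\,d\mu$ for a probability measure $\mu$ with $\int d\mu/\Delta<\infty$. Continuous Sweep takes $\mu$ uniform on $\{\Delta\ge p^\Delta\}$. Every mean sweep is a ratio estimator [8]: it equals $n^{-1}\sum_i g(X_i)$ for a function $g$ with class means $E_+g=1$ and $E_-g=0$. Its variance is $V_g(\alpha)/n$, where
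$$V_g(\alpha)=\alpha\operatorname{Var}_+g+\bar\alpha\operatorname{Var}_-g.$$

Our benchmark is $V(\alpha)=\min_gV_g(\alpha)$, the minimum over all such functions. Let $\eta$ be the posterior probability of the positive class at prevalence $\alpha$, and put $\rho=\operatorname{Var}\eta/(\alpha\bar\alpha)$. Under the mixture distribution, $\operatorname{Var}g=V_g(\alpha)+\alpha\bar\alpha$ and $\operatorname{Cov}(g,\eta)=\alpha\bar\alpha$. The Cauchy–Schwarz inequality gives
$$V(\alpha)=\alpha\bar\alpha(1-\rho)/\rho.\tag{2}$$
The minimizer is affine in $\eta$, as in the estimator of Bella et al. [12]. Since $\eta$ is nondecreasing, it is the mean sweep with $d\mu\propto\Delta\,d\eta$. The quantity $(V(\alpha)+\alpha\bar\alpha)/n$ is the Cramér–Rao bound for a test set with random labels [6].

**Medians.** A *list* is a finite, nonempty collection of thresholds $\theta_i$ with weights $w_i>0$. Its *median sweep* is the weighted median of the $\hat\alpha_{\rm AC}(\theta_i)$, with the midpoint taken in case of a tie. The scaled error converges to the weighted median $M$ of the $Z_{\theta_i}$, which has a symmetric distribution. Second moments also converge, because the scaled counts have bounded fourth moments.

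We study $M$ through the *vote*
$$T(x)=\sum_iw_i\operatorname{sign}(Z_{\theta_i}-x).$$
Almost surely, $T(x)>0$ implies $M>x$, and $T(x)<0$ implies $M<x$.

**The price.** A sweep is *fixed* if its thresholds and weights depend only on $F^\pm$ and $a$. Fix $\delta\in(0,1)$. Let $q_\delta(\alpha)$ be the $(1-\delta)$-quantile of the absolute limiting error of a sweep, and let $z_\delta$ be the same quantile for a standard normal variable. The price of a family of fixed sweeps is
$$\Pi(a,\delta)=\sup_{\text{classifiers}}\ \inf_{\text{sweeps}}\ \sup_{a\le\alpha\le\bar a}\ \frac{q_\delta(\alpha)^2}{z_\delta^2V(\alpha)}.$$
We write $\Pi_{\rm mean}$ and $\Pi_{\rm med}$ for the two families. For a mean sweep the last fraction is $V_g(\alpha)/V(\alpha)$, whatever $\delta$ is.

We use three classical facts.

* **Gebelein [13].** If $U,U'$ are jointly normal with correlation $r\ge0$ and $|f|,|f'|\le1$, then $\operatorname{Cov}(f(U),f'(U'))\le r$.
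* **Pitt [14].** For a normal vector with nonnegative covariances, coordinatewise increasing events $E,E'$ satisfy $P(E\cap E')\ge P(E)P(E')$.
* **Sparre Andersen [15].** The first $m$ partial sums of i.i.d. centred normal variables all have the same sign with probability $2\binom{2m}{m}4^{-m}\le2/\sqrt m$.

Throughout, $\lambda=\ln(\alpha/\bar\alpha)$, so that $\alpha\in[a,\bar a]$ means $|\lambda|\le L$. The letters $c,C$ denote positive absolute constants that may change between lines. The *mirror image* of a construction is obtained by exchanging the classes and reversing the scores.

## 3 The Price of Fixed Thresholds

Section 3.1 computes the price of the mean. Section 3.2 constructs a median with a much smaller price, and Section 3.3 proves the corresponding lower bound. Section 3.4 treats the mean squared error.

### 3.1 The price of the mean

**Theorem 1.** *For $0<a\le1/2$ and every $\delta\in(0,1)$, we have $\Pi_{\rm mean}(a,\delta)=1/(4a\bar a)$.*

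*Proof.* Let the negative scores be uniform on $[0,2]$ and the positive scores uniform on $[1,3]$. We call this the *uniform example*. It has $J=1/2$, and $\eta$ takes the values $0,\alpha,1$ with probabilities $\bar\alpha/2,1/2,\alpha/2$. Hence $\rho=1/2$ and $V(\alpha)=\alpha\bar\alpha$. Since $V_g$ is affine,
$$\max\{V_g(a),V_g(\bar a)\}\ge V_g(1/2)\ge1/4.$$
This proves the lower bound.

For any classifier, let $g_0$ and $g$ be the minimizers at $1/2$ and at $\alpha$. The first-order condition for $g_0$, followed by Cauchy–Schwarz, gives
$$2V(1/2)=\operatorname{Cov}_+(g_0,g)+\operatorname{Cov}_-(g_0,g)\le\sqrt{V(\alpha)V_{g_0}(\bar\alpha)/(\alpha\bar\alpha)}.$$
The numbers $V_{g_0}(\alpha)$ and $V_{g_0}(\bar\alpha)$ have mean $V(1/2)$, so their product is at most $V(1/2)^2$. Therefore $V_{g_0}(\alpha)\le V(\alpha)/(4\alpha\bar\alpha)$. ∎

### 3.2 Constructing a median that adapts to the prevalence

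The uniform example shows why a median can do better. Take $m$ thresholds with $o^+=1,\dots,m$ and $m$ thresholds with $o^-=1,\dots,m$, all with equal weight. By Eq. (1), the errors are $\sqrt\alpha\,W^+(i)$ and $\sqrt{\bar\alpha}\,W^-(i)$.

For small $\alpha$ the second group is inaccurate, but with probability at least $1-2/\sqrt m$ it contains both signs. In that case $|M|\le\sqrt\alpha\max_i|W^+(i)|$, which is of order $\sqrt{V(\alpha)}$. The same holds with the groups exchanged when $\alpha$ is large. For $m\ge16/\delta^2$, this one median therefore loses a bounded factor over all $\alpha\in(0,1)$.

A general classifier needs many groups. We first compare single thresholds with the benchmark. For fixed $\alpha$, put
$$u=\alpha F^++\bar\alpha F^-,\qquad t=\tfrac12\ln(\bar u/u),\qquad\psi=\Delta\sqrt{\alpha\bar\alpha/(u\bar u)},$$
and regard $\psi$ as a function of $t\in\mathbb R$. For $\theta_1\le\theta_2$, the covariance in Eq. (1) equals $u_2\bar u_1/(\Delta_1\Delta_2)-\alpha\bar\alpha$. Consequently,
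$$v_\alpha=\alpha\bar\alpha\,\frac{1-\psi^2}{\psi^2},\qquad r_\alpha(\theta_1,\theta_2)=\frac{e^{-|t_1-t_2|}-\psi_1\psi_2}{\sqrt{(1-\psi_1^2)(1-\psi_2^2)}}.\tag{3}$$

**Lemma 1.** *For every $\alpha\in(0,1)$:*

1. *$\rho\le\int\psi^2dt$.*
2. *Either $\inf_\theta v_\alpha\le4V(\alpha)$, or $v_\alpha/V(\alpha)\le4\rho/\psi^2$ at every threshold.*
3. *$\inf_\theta v_\alpha/V(\alpha)\le4+4\ln\bigl(1/(4\alpha\bar\alpha J^2)\bigr)$.*

*Proof.* As a function of $u$, $\Delta$ is concave, vanishes at $0$ and $1$, and has derivative $(\eta-\alpha)/(\alpha\bar\alpha)$. So $\psi e^t=\sqrt{\alpha\bar\alpha}\,\Delta/u$ is nondecreasing in $t$ and at most $e^{-\lambda/2}$. Likewise, $\psi e^{-t}$ is nonincreasing and at most $e^{\lambda/2}$. Thus $|\psi'|\le\psi\le e^{-|t+\lambda/2|}$. Substitution and integration by parts give
$$\rho=\alpha\bar\alpha\int_0^1\Bigl(\frac{d\Delta}{du}\Bigr)^2du=\frac12\int(\psi'-\psi\tanh t)^2dt=\frac12\int(\psi'^2+\psi^2)\,dt\le\int\psi^2dt.$$

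If $\rho<3/4$, the second alternative in part 2 follows from Eqs. (2) and (3). Suppose that $\rho\ge3/4$. As in Cover and Hart [16], the Bayes rule has error rate
$$E\min(\eta,\bar\eta)\le2E\eta\bar\eta=2\alpha\bar\alpha(1-\rho).$$
This beats both constant rules, so its threshold lies in $\Theta$. The correlation between the rule and the label is $\psi$, so its error rate is at least the linear prediction error $\alpha\bar\alpha(1-\psi^2)$. Hence $1-\psi^2\le2(1-\rho)\le1/2$, which gives $v_\alpha\le4V(\alpha)$.

Finally, let $\psi_*=\max\psi$, so that $\psi_*^2\ge4\alpha\bar\alpha J^2$. Part 1 gives $\rho\le\int\min(\psi_*^2,e^{-2|t|})\,dt=\psi_*^2(1+\ln\psi_*^{-2})$. Part 3 now follows from part 2. ∎

The next lemma extends an accurate threshold to a whole family. When the prevalence increases, these thresholds can become inaccurate only through the positive class.

**Lemma 2.** *Fix $\alpha_0$, with log odds $\lambda_0$, and let $K>\inf_\theta v_{\alpha_0}/V(\alpha_0)$. There are thresholds $\theta(s)$, $s\ge1$, with $o^+(\theta(s))=s\,o^+(\theta(1))>0$ and*
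$$v_\alpha(\theta(s))\le sKe^{|\lambda-\lambda_0|}V(\alpha)\quad\text{for all }\alpha,\tag{4}$$
$$\bar\alpha\,v^-(\theta(s))\le sKV(\alpha)\quad\text{for all }\alpha\ge\alpha_0.\tag{5}$$

*Proof.* Choose $\theta(1)$ with $v_{\alpha_0}<KV(\alpha_0)$. We may assume that $F^+(\theta(1))<1$, since $v_{\alpha_0}$ is continuous and is nonincreasing where $F^+=1$. Continuity of $F^+$ supplies the other thresholds. The functions
$$\frac{v^+}{o^+}=\Bigl(\frac{F^+}{\Delta}\Bigr)^2,\qquad\frac{v^-}{v^+}=\frac{F^-}{F^+}\cdot\frac{\bar F^-}{\bar F^+}\tag{6}$$
are nonincreasing. Therefore $v_{\alpha_0}(\theta(s))\le sKV(\alpha_0)$.

Changing $\alpha_0$ to $\alpha$ multiplies every variance and covariance in Eq. (1), and also $V$, by a factor between $\alpha/\alpha_0$ and $\bar\alpha/\bar\alpha_0$. It follows that
$$\frac{v_\alpha}{V(\alpha)}\le e^{|\lambda-\lambda_0|}\frac{v_{\alpha_0}}{V(\alpha_0)},\qquad r_\alpha\le e^{|\lambda-\lambda_0|}r_{\alpha_0}.\tag{7}$$
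This proves Eq. (4). For Eq. (5), use $v^-\le v_{\alpha_0}/\bar\alpha_0$ and the fact that $V(\alpha)/\bar\alpha=\min_g(e^\lambda\operatorname{Var}_+g+\operatorname{Var}_-g)$ is nondecreasing. ∎

We can now build a list that votes correctly near $\alpha_0$, does almost no harm at larger prevalences, and does bounded harm elsewhere. Put $h=\lfloor L/\ln^2L\rfloor$.

**Lemma 3.** *Let $L$ exceed a sufficiently large absolute constant, and let $k\ge0$ and $|\lambda_0|\le L$. There is a list such that, for all $|\lambda|\le L$ and $x=(e^{k+3h}V(\alpha))^{1/2}$,*
$$E\,(T(x)-\tau)_+\le3/\sqrt h.$$
*Here one may take $\tau=-1$ if $|\lambda-\lambda_0|\le k$, $\tau=0$ if $\lambda\ge\lambda_0$, and $\tau=1$ in all cases.*

*Proof.* **Case 1: $\inf_\theta v_{\alpha_0}<e^hV(\alpha_0)$.** Apply Lemma 2 with $K=e^h$. Give weight $1/h$ to each of $\theta_i=\theta(e^i)$, $i=1,\dots,h$. The claim for $\tau=1$ is trivial.

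If $|\lambda-\lambda_0|\le k$, Eq. (4) and Chebyshev's inequality give $P(Z_{\theta_i}\ge x)\le e^{-h}$. Hence $E(T(x)+1)_+\le2e^{-h}$.

If $\lambda\ge\lambda_0$, we use
$$\operatorname{sign}(Z_{\theta_i}-x)\le\operatorname{sign}Z^+_{\theta_i}+2\,\mathbb I\{\sqrt{\bar\alpha}\,Z^-_{\theta_i}\ge x\}.$$
By Eq. (5), the indicator has expectation at most $e^{-h}$. The $Z^+_{\theta_i}$ have correlations $e^{-|i-i'|/2}$. By Gebelein's inequality, the average of their signs has second moment at most $5/h$. Thus $E\,T(x)_+\le\sqrt{5/h}+2e^{-h}\le3/\sqrt h$.

**Case 2: $v_{\alpha_0}\ge e^hV(\alpha_0)$ everywhere.** Define $t,\psi,\rho$ at $\alpha_0$, and put $s=e^{h/2}\psi/(2\sqrt\rho)$. Lemma 1 gives
$$s^2\le e^hV(\alpha_0)/v_{\alpha_0}\le1,\qquad\int s^2dt\ge e^h/4.$$
By averaging over shifts, we find finitely many points $t_i$ in one translate of $\mathbb Z$ with $S=\sum_is_i^2\ge e^h/8$. Give the corresponding thresholds the weights $w_i=2s_i/S$.

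We always have $ET(x)=-\sum_iw_iP(|Z_{\theta_i}|<x)\le0$. If $|\lambda-\lambda_0|\le k$, then Eq. (7) gives $x^2/v_\alpha(\theta_i)\ge s_i^2$. Since $s_i\le1$, we get $P(|Z_{\theta_i}|<x)\ge s_i/2$, and so $ET(x)\le-1$.

It remains to bound the variance. Since $\psi^2\le4e^{-h}\le1/2$, Eqs. (3) and (7) give
$$r_\alpha(\theta_i,\theta_{i'})\le\min\{1,2e^{2L-|t_i-t_{i'}|}\}.$$
Each row of this matrix has sum at most $4L+8$. By Gebelein's inequality,
$$\operatorname{Var}T(x)\le(4L+8)\sum_iw_i^2\le32(4L+8)e^{-h}\le1/h.$$
All three claims follow. ∎

We combine these lists with doubling weights, as in the standard representation of a decision list by a weighted majority. The list that is accurate then outvotes all lighter lists on its side, while the remaining lists nearly abstain.

**Theorem 2.** *For every fixed $\delta\in(0,1)$, as $a\to0$,*
$$\Pi_{\rm med}(a,\delta)\le2^{(1+o(1))L/\ln L}.$$

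*Proof.* Put $G=\lfloor\log_2(\sqrt L/\ln^2L)\rfloor$ and $k=L/(2G)$. For $j=1,\dots,G$, take the list of Lemma 3 at log odds $-(2j-1)k$, and call it list $j$. Also take the list given by the mirror image of Lemma 3 at log odds $(2j-1)k$. Multiply the weights of both by $2^j$, and merge all $2G$ lists.

By symmetry, assume that $\lambda\le0$. Choose $j$ with $|\lambda+(2j-1)k|\le k$. In Lemma 3 we may take

* $\tau=-1$ for list $j$;
* $\tau=1$ for lists $1,\dots,j-1$;
* $\tau=0$ for lists $j+1,\dots,G$ and for all mirrored lists.

The weighted sum of these values is $-2^j+(2^j-2)=-2$. The multipliers sum to at most $4\cdot2^G$. The merged vote therefore satisfies $E(T(x)+2)_+\le12\cdot2^G/\sqrt h$. Markov's inequality and the symmetry of $M$ give
$$P(|M|\ge x)\le2P(T(x)\ge0)\le12\cdot2^G/\sqrt h=O(1/\ln L).$$
For large $L$ this is below $\delta$, uniformly in the classifier and in $\alpha$. Hence $q_\delta(\alpha)^2\le e^{k+3h}V(\alpha)$. Finally, $k+3h=(\ln2+o(1))L/\ln L$. ∎

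### 3.3 A lower bound for every weighted median

For an integer $p\ge2$, let $\varphi_p>1$ solve $\varphi^{-1}+\dots+\varphi^{-p}=1$. Then $\varphi_2=1.618\ldots$ and $\varphi_p\uparrow2$.

**Theorem 3.** *Fix $p\ge2$ and $\delta>0$ with $\delta\le1/20$ and $\delta<4^{-p}$. As $a\to0$,*
$$\Pi_{\rm med}(a,\delta)\ge\varphi_p^{(1-o(1))L/\ln L}.$$
*Together with Theorem 2, this gives*
$$\lim_{\delta\to0}\liminf_{a\to0}\frac{\log_2\Pi_{\rm med}(a,\delta)}{L/\ln L}=\lim_{\delta\to0}\limsup_{a\to0}\frac{\log_2\Pi_{\rm med}(a,\delta)}{L/\ln L}=1.$$

We construct a classifier on which the weights of an accurate median must grow geometrically, although they can differ by a factor of at most $C\sqrt L$. The second restriction comes from the following lemma.

**Lemma 4.** *For a list and $x>0$, put $\sigma^2=\sum_{i,i'}w_iw_{i'}r_\alpha(\theta_i,\theta_{i'})$ and $N=\sum_iw_i\mathbb I\{|Z_{\theta_i}|\le x\}$. If $P(|M|>x)\le1/20$, then $\sigma\le600\,EN$.*

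*Proof.* Write $T=T(0)$. If $|M|\le x$, then $|T|\le2N$. By Markov's inequality, $P(|T|>40EN)\le1/10$.

Let $U=\sum_iw_iZ_{\theta_i}/\sqrt{v_\alpha(\theta_i)}$, which is normal with variance $\sigma^2$. We have $E[TU]=\sqrt{2/\pi}\,\sigma^2$, and $ET^2\le\sigma^2$ by Gebelein's inequality. Split the expectation according to whether $|T|\le40EN$. Hölder's inequality with exponents $2,4,4$ gives
$$\sqrt{2/\pi}\,\sigma^2\le40\,EN\sqrt{2/\pi}\,\sigma+(3/10)^{1/4}\sigma^2.$$
Since $(3/10)^{1/4}<0.93\sqrt{2/\pi}$, the claim follows. ∎

*Proof of Theorem 3.* Fix $\gamma\in(0,1/4)$, and let $\varphi>1$ solve $\varphi^{-1}+\dots+\varphi^{-p}=1+3\gamma$. Put
$$G=\Bigl\lceil\frac{(1+\gamma)\ln L}{2\ln\varphi}\Bigr\rceil,\qquad\ell=\frac{L}{2G},\qquad\kappa=e^{-\gamma\ell/2}.$$
Note that $\kappa\sqrt L\to0$. We take $L$ large in terms of $p,\delta,\gamma$.

**Step 1: the classifier.** Write $A=\bar F^+$ and $B=F^-$ for the two error rates. Let $(A,B)$ trace the polygon from $(0,1)$ to $(1,0)$ through the vertices
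$$(A_i,B_i)=\tfrac14e^{-(G+1)\ell}\,(e^{i\ell},e^{-i\ell}),\qquad|i|\le G+1,$$
with score $\theta=A-B$. In this proof, $\theta_i$ denotes the threshold at vertex $i$. The vertices lie on a hyperbola and have coordinates at most $1/4$. The last two edges have slopes $-4e^\ell B_{G+1}$ and $-\frac43B_{G+1}$, and the first two are their mirror images. So the polygon is convex and the classifier is regular.

For $|j|\le G$, let $\alpha_j\in[a,\bar a]$ have log odds $-2j\ell$, and put $b_j=\alpha_jA_j=\bar\alpha_jB_j$. Since $\Delta(\theta_j)\ge1/2$,
$$V(\alpha_j)\le v_{\alpha_j}(\theta_j)\le8b_j.$$

For $|i|\le G$, define the right and left *arms* of vertex $i$ by
$$R_i=\{\theta:A_i\le A\le e^{(1-\gamma)\ell}A_i\},\qquad S_i=\{\theta:B_i<B\le e^{(1-\gamma)\ell}B_i\}.$$
Each arm occupies at most a fraction $\kappa^2$ of its edge, so the arms are disjoint. Given a list, write $w(\cdot)$ for the weight in a set, and put $m_j=w(R_j)+w(S_j)$.

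Let $x_j^2=e^{(1-2\gamma)\ell}b_j$. Suppose, for a contradiction, that some list satisfies
$$P(|M|>x_j)\le\delta\quad\text{at prevalence }\alpha_j,\text{ for all }|j|\le G.\tag{8}$$

**Step 2: the weights $m_j$ cannot differ much.** Fix $j$ and work at $\alpha_j$. Divide the thresholds $\theta\ge\theta_j$ into cells according to the value of
$$d=\lfloor\ln(o^+(\theta)/o^+(\theta_j))\rfloor\in\{0,1,\dots\}.$$
Divide the thresholds $\theta<\theta_j$ in the same way, using $o^-$.

By Eq. (6), for $\theta\ge\theta_j$ we have $\bar\alpha_jv^-/(\alpha_jv^+)\le\bar B_j/\bar A_j\le4/3$. The positive class thus contributes at least $3/7$ of the variance. By Eq. (1), two thresholds in one cell have correlation at least $\frac37e^{-1/2}>\frac14$. The same holds on the left. As all correlations are nonnegative,
$$\sum_{\text{cells }I}w(I)^2\le4\sigma^2.\tag{9}$$

Since $v^+\ge o^+\ge A$ and $v^-\ge o^-\ge B$, we have $v_{\alpha_j}\ge e^db_j$ in a cell with index $d$. Outside $R_j\cup S_j$ we also have $v_{\alpha_j}\ge e^{(1-\gamma)\ell}b_j$. For such thresholds,
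$$P(|Z_\theta|\le x_j)\le x_j/\sqrt{v_{\alpha_j}}\le\min\{\kappa,e^{(\ell-d)/2}\}.$$
Let $N'$ be the weight of the thresholds outside $R_j\cup S_j$ with $|Z_\theta|\le x_j$. Cauchy–Schwarz and Eq. (9) give $EN'\le C\kappa\sqrt\ell\,\sigma$. Lemma 4 gives $\sigma\le600(m_j+EN')$. Because $\kappa\sqrt\ell\to0$, we obtain $0<\sigma\le Cm_j$.

All arms lie in cells with $d\le2L$. Applying Cauchy–Schwarz and Eq. (9) again, we conclude that
$$\sum_{|i|\le G}m_i\le C\sqrt L\,m_j,\qquad EN'\le C\kappa\sqrt L\,m_j.\tag{10}$$

**Step 3: arms pointing towards vertex $j$ vote as blocks.** Let $i<j$ and $\theta\in R_i$. Then $A\le A_j$ and $B\ge(1-\kappa^2)B_i\ge e^\ell B_j/2$. It follows that
$$\frac{\alpha_jv^+}{\bar\alpha_jv^-}\le3e^{-\ell}\le3\kappa^2,\qquad1-2\kappa^2\le\frac{o^-(\theta)}{o^-(\theta_i)}\le1.$$
Hence $Z_\theta$ has correlation at least $1-C\kappa^2$ with $W^-(o^-(\theta_i))$, which we call the *leader* of $R_i$. Centred normal variables with correlation $r$ differ in sign with probability $\arccos(r)/\pi$. So $Z_\theta$ disagrees with its leader with probability at most $C\kappa$. The same holds on $S_i$ for $i>j$, with leader $W^+(o^+(\theta_i))$.

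Select at most $2p$ of these arms, and suppose that their total weight is at least $(1+\gamma)m_j$. Let $E$ be the event that all their leaders are positive and that the vote at $0$ of the other thresholds outside $R_j\cup S_j$ is nonnegative. Each of these conditions is increasing and has probability at least $1/2$. By Pitt's theorem, $P(E)\ge2^{-2p-1}$.

Let $N''$ be the weight in the selected arms that disagrees with its leader. On $E$,
$$T(x_j)\ge\gamma m_j-2N'-2N''.$$
By Eq. (10), $E[N'+N'']\le C\kappa\sqrt L\,m_j=o(m_j)$. Markov's inequality and symmetry now give $P(|M|>x_j)\ge4^{-p}-o(1)$, contradicting Eq. (8).

Let $\hat R_j$ be the largest total weight of at most $p$ arms $R_i$ with $i<j$. Define $\hat S_j$ likewise from the arms $S_i$ with $i>j$. We have shown that
$$\hat R_j+\hat S_j\le(1+\gamma)m_j\qquad\text{for all }|j|\le G.\tag{11}$$

**Step 4: the weights must grow geometrically.** Put $m_*=\min_jm_j>0$. Adding $2\gamma m_*\le2\gamma m_j$ to Eq. (11), we see that each $j$ satisfies at least one of
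$$(1+3\gamma)\,w(R_j)\ge\hat R_j+\gamma m_*,\qquad(1+3\gamma)\,w(S_j)\ge\hat S_j+\gamma m_*.$$
One of the two holds for at least $G+1$ indices. By symmetry, assume that the first holds for $j_0<\dots<j_G$, and put $\omega_i=w(R_{j_i})$. Then $\omega_i\ge\gamma m_*/2$ for every $i$, and
$$(1+3\gamma)\,\omega_i\ge\omega_{i-1}+\dots+\omega_{i-p}\qquad(i\ge p).$$
Induction gives $\omega_i\ge\frac12\gamma m_*\varphi^{i-p}$. Since $\varphi^G\ge L^{(1+\gamma)/2}$, this contradicts the bound $\omega_G\le C\sqrt L\,m_*$ from Eq. (10).

Every list therefore violates Eq. (8) for some $j$. For that $j$,
$$q_\delta(\alpha_j)^2\ge x_j^2\ge e^{(1-2\gamma)\ell}V(\alpha_j)/8.$$
Finally, $\ell\sim\frac{\ln\varphi}{1+\gamma}\cdot\frac{L}{\ln L}$, and $\varphi\to\varphi_p$ as $\gamma\to0$. ∎

### 3.4 The mean squared error

The comparisons in [4] use the mean squared error, which is sensitive to the rare occasions on which an inaccurate group votes unanimously. The price of the median is then polynomial, but still of smaller order than that of the mean.

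**Theorem 4.** *For $0<a\le1/4$,*
$$c\,a^{-1/2}\le\sup_{\text{classifiers with }J\ge1/4}\ \inf_{\text{lists}}\ \sup_{a\le\alpha\le\bar a}\frac{EM^2}{V(\alpha)}\le CL^2a^{-5/6}.$$
*The upper bound holds for a list with equal weights.*

*Proof.* **Upper bound.** By Lemma 1, every prevalence in $[a,\bar a]$ has a threshold with $v_\alpha<CLV(\alpha)$. Put $m=\lceil e^{L/3}\rceil$, and give equal weight to the following $2m+1$ thresholds:

* $\theta(1),\dots,\theta(m)$ from Lemma 2 at log odds $-L/2$, with $K=CL$;
* the $m$ thresholds of the mirror construction at log odds $L/2$;
* one threshold $\theta_0$ with $v_{1/2}(\theta_0)\le CLV(1/2)$.

By symmetry, assume that $\lambda\le0$. Let $H$ be the maximum of $|Z_\theta|$ over the first group and of $\sqrt\alpha\,|Z^+_\theta|$ over the second. By Eq. (4) and the mirror image of Eq. (5), the $2m$ normal variables involved have variances at most $CLme^{L/2}V(\alpha)$. The usual bound for Gaussian maxima gives $EH^2\le CL^2me^{L/2}V(\alpha)$.

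Let $E$ be the event that $Z^-$ has constant sign on the second group. By Sparre Andersen's formula, $P(E)\le2/\sqrt m$. Outside $E$, at least $m+1$ errors are at most $H$, and at least $m+1$ are at least $-H$. Thus $|M|\le H$ there. In all cases $|M|\le\max(H,|Z_{\theta_0}|)$.

Truncating $Z_{\theta_0}^2$ at $2v_\alpha(\theta_0)\ln m$ and using Eq. (7), we get
$$E[Z_{\theta_0}^2\mathbb I_E]\le Cv_\alpha(\theta_0)\,m^{-1/2}\ln m\le CL^2e^Lm^{-1/2}V(\alpha).$$
Both contributions to $EM^2$ are at most $CL^2e^{5L/6}V(\alpha)$.

**Lower bound.** Take the uniform example. Call a threshold *far* if $o^+>1/a$ or $o^->1/a$, and *near* otherwise. By symmetry, assume that the near thresholds with $\theta\le3/2$ carry at least half of the near weight. Set $\alpha=a$, and consider three independent events.

1. $W^-\ge1$ throughout $[1/3,1/a]$. By the reflection principle, this has probability at least $c\sqrt a$.
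2. $W^+\ge-1/4$ throughout $[0,1/3]$, and $W^+(1/a)\ge a^{-1/2}$. This has probability at least $c$.
3. The far thresholds whose Brownian increment after time $1/a$ is positive carry at least half of the far weight. This has probability at least $1/2$.

For $\theta\le3/2$ we have $o^-\ge1/3$ and $o^+\le1/3$. Moreover $\bar F^-/\Delta\ge1$, and $F^+/\Delta\le2$ wherever $o^+>0$. On the three events, Eq. (1) therefore gives $Z_\theta\ge\sqrt{\bar a}-\sqrt a/2>1/3$ at the near thresholds with $\theta\le3/2$.

At a far threshold, $Z_\theta$ equals $\sqrt a\,W^+(o^+)$ or $\sqrt{\bar a}\,W^-(o^-)$. It exceeds $1/3$ if the increment is positive. So with probability at least $c\sqrt a$, at least half of the total weight has $Z_\theta>1/3$.

To deal with ties, we also require $T(0)>0$. This holds if one chosen error is positive and the vote of all others is nonnegative. By Pitt's theorem, the requirement reduces the probability by a factor of at most $4$. The median interval then has upper end at least $1/3$ and lower end at least $0$, so $M\ge1/6$. Hence $EM^2\ge c\sqrt a$, whereas $V(a)\le a$. ∎

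## 4 Discussion

We studied sweeps whose thresholds and weights are chosen before the test set is seen. At a known prevalence, a weighted mean attains the benchmark. Over the range $[a,1-a]$, the best fixed mean has price exactly $1/(4a(1-a))$, which limits every retuning of Continuous Sweep in advance. A weighted median reduces the price in squared interval width to $2^{(1+o(1))L/\ln L}$, and this is optimal in the limit of high confidence. Replacing the median by a mean therefore gives up an ability to adapt to the prevalence.

These results are consistent with the simulations in [4]. The variance of Continuous Sweep can be nearly constant in $\alpha$ while the benchmark becomes small at extreme prevalences. Moreover, the Median Sweep used there takes its thresholds from the test scores, so it is not a fixed sweep. Our lower bounds do not apply to such quantifiers, nor to SLD or to means tuned with a pilot estimate.

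Three questions remain open. First, we have not determined the exact base at a fixed confidence level, or the exact exponent between $1/2$ and $5/6$ for the mean squared error. Second, the results for medians let the test set grow before $a$ tends to zero. The error terms in Theorem 2 decay slowly, so we make no claim that its construction is competitive at ordinary sample sizes and prevalences. Third, we assumed known rates, as do the theorems in [4]. When the rates are estimated, the training data add a second source of dependence between thresholds, and its effect on the price is unknown.
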